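# When Does Orthogonality Transfer? Minimax Gains of Joint Training in Hierarchical Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear predictors attached to the nodes of a category tree, each orthogonal to those at its ancestors. We ask by what factor joint training can reduce the minimax risk, compared with training each node on its own labels. Our model has fixed designs, Gaussian noise, squared loss and bounded weight vectors, and the feature dimension exceeds the rank of the data by at least the number of nodes. When the risk is measured on the training design, the factor is at most 35 for every tree and every design. Separate ridge regressions attain the minimax rate, with penalties computed from the inputs by one semidefinite program. Analogous results hold for logistic labels on bounded inputs and for Rademacher complexity. When the test design may differ, the largest factor over trees of height $h$ has order $\sqrt h$. When whole groups of predictors are orthogonal along the edges of a graph $G$, the supremum of the factor over group sizes and designs is exactly the Lovász number of the complement of $G$.

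## 1. Introduction

A category tree divides a large classification task into local decisions. The simplest way to use it is to train each decision by itself (Koller & Sahami, 1997; Dumais & Chen, 2000). Many methods try to do better by coupling the nodes, so that labels collected at one node inform the classifier at another. The usual coupling makes neighboring classifiers similar (Cai & Hofmann, 2004; Dekel et al., 2004). Its benefit is easy to explain, since nodes with nearly equal classifiers can pool their data.

Zhou, Xiao and Wu (2011) proposed the opposite coupling. They argued that coarse and fine distinctions depend on different features, and penalized $K_{ij}|w_i^Tw_j|$ whenever node $j$ is an ancestor of node $i$. They called the method *orthogonal transfer*, gave conditions for its convexity, and reported gains over separate training. They left open its analysis in learning theory and the choice of the weights $K_{ij}$.

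Both questions depend on a more basic one. If the true predictors are exactly orthogonal, how much can one node gain from the labels of the others? We measure this by the *transfer gain*, the minimax risk of separate training divided by that of joint training. This ratio concerns all estimators, so it does not depend on a particular penalty.

In this paper we determine the largest transfer gain in three settings, up to constants in the first two and exactly in the third. All three use the high-dimensional Gaussian model of Section 2.

| Orthogonal pairs | Test design | Supremum of the gain |
|---|---|---|
| a node and its ancestors, in any tree | equal to the training design | at most $35$ |
| a node and its ancestors, in trees of height $h$ | arbitrary | between $\sqrt h/9$ and $1200\sqrt h$ |
| members of groups adjacent in a graph $G$ | equal or arbitrary | exactly $\vartheta(\overline G)$ |

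The first line says that, without a shift in the design, orthogonal transfer cannot improve the minimax rate of suitably regularized separate training. The other two say what has to change for orthogonality to carry information between nodes. In particular, making entire *levels* of the tree orthogonal allows a gain arbitrarily close to $h$.

The closest earlier result is the theorem of Juditsky and Nemirovski (2018) on linear estimation. In our setting it bounds the gain on a tree by a power of the logarithm of the problem size. We remove this dependence on size when there is no shift, and show that it cannot be removed when there is one.

## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,m\}$ be the nodes of a tree, excluding the root $0$. We write $\mathcal C(i)$, $\mathcal A(i)$ and $\mathcal D(i)$ for the children, proper ancestors and proper descendants of $i$ in $\mathcal Y$. A superscript $+$ adds $i$ to the set. The height is $h=\max_i|\mathcal A^+(i)|$. The unknown vectors $w_i\in\mathbb R^n$ belong to

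$$\mathcal W=\{(w_1,\dots,w_m):\ \|w_i\|\le1,\ \ w_i^Tw_j=0\text{ for all }j\in\mathcal A(i)\}.$$

All training and test inputs lie in a subspace of dimension $r$, which we identify with the first $r$ coordinates. **Throughout the paper we assume $n\ge r+m$.** Infinite-dimensional kernels are allowed. The assumption holds for the training sets of Zhou et al. (2011), which have 47,236 features, at most 5,810 documents and at most 31 categories.

Let $u_i\in\mathbb R^r$ consist of the first $r$ coordinates of $w_i$. We call it the *visible part* of $w_i$. Node $i$ has a fixed training matrix $X_i$ and a fixed test matrix $Z_i$, each with $r$ columns. We observe

$$y_i=X_iu_i+\xi_i,\qquad i\in\mathcal Y,\tag{1}$$

where the $\xi_i$ are independent standard Gaussian vectors. The risk of an estimator is

$$\mathbb E\sum_i\|Z_i(\hat u_i-u_i)\|^2.\tag{2}$$

The matrices are arbitrary, so they can absorb different norm bounds, noise levels and loss weights. There is *no shift* if $Z_i=X_i$ for every $i$.

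An estimator is *separate* if each $\hat u_i$ depends on the labels only through $y_i$. It may use the tree and all the matrices. Let $R_{\rm joint}$ be the minimax risk over $\mathcal W$, and let $R_{\rm sep}$ be the minimax risk among separate estimators. When $R_{\rm joint}>0$, the transfer gain is $R_{\rm sep}/R_{\rm joint}$.

For comparison, consider the strongest similarity assumption, $w_1=\dots=w_m$, with the same single unit input at every node. Averaging the labels gives risk $1$. A uniform random sign observed in standard Gaussian noise has Bayes squared error

$$e^{-1/2}\,\mathbb E[1/\cosh\xi]\ \ge\ e^{-1/2}/\mathbb E\cosh\xi=1/e.\tag{3}$$

Every separate estimator therefore has worst-case risk at least $m/e$. Similarity can thus give a gain of order $m$.

Although $\mathcal W$ is not convex in general, its visible parts form a convex set.

**Lemma 1.** *The set of visible parts of elements of $\mathcal W$ is*

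$$\mathcal U=\Big\{(u_i):\ \sum_{j\in\mathcal A^+(i)}u_ju_j^T\preceq I\ \text{ for all }i\Big\}.$$

All proofs are given in the appendix.

## 3. Separate Training on a Tree

Let $\mathcal Q$ be the set of tuples of $r\times r$ matrices with

$$Q_i\succeq0,\qquad \operatorname{tr}Q_i\le1,\qquad \sum_{j\in\mathcal A^+(i)}Q_j\preceq I\qquad(i\in\mathcal Y).$$

The last constraint makes the nodes on a path share each direction of feature space. Define

$$S_i(Q)=Q_i-Q_iX_i^T(I+X_iQ_iX_i^T)^{-1}X_iQ_i,\qquad
\Phi=\max_{Q\in\mathcal Q}\sum_i\operatorname{tr}\big(Z_iS_i(Q)Z_i^T\big).\tag{4}$$

Each $S_i(Q)$ is a Schur complement of a matrix affine in $Q_i$. Hence (4) is a semidefinite program of polynomial size.

> **Algorithm 1** Separate Ridge Regression
>
> 1. Without using any labels, compute a maximizer $Q^\star$ of (4).
> 2. At each node, return $\hat u_i=Q_i^\star X_i^T(I+X_iQ_i^\star X_i^T)^{-1}y_i$.

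**Theorem 2.** *In model (1), for every tree and every design without shift,*

$$\Phi/35\ \le\ R_{\rm joint}\ \le\ R_{\rm sep}\ \le\ \Phi.$$

*The risk of Algorithm 1 is at most $\Phi$ at every point of $\mathcal W$.*

Three remarks explain the scope of this result.

- The lower bound covers orthogonal transfer with any weights $K_{ij}$, whether the penalty is convex or not, and whether the weights are fixed or learned. No choice improves the worst-case risk of Algorithm 1 by more than a factor of 35.

- Orthogonality is still useful knowledge. On a path of $h$ nodes that share a single unit input, $\Phi<1$. Without orthogonality the minimax risk is at least $h/e$, by (3). The theorem says that, up to a constant, every such benefit can be obtained before the labels are seen.

- The statement concerns worst-case rates. It allows constant-factor improvements, such as those reported by Zhou et al. (2011), and larger improvements at particular parameters.

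### 3.1. Binary Labels

Suppose now that all labels are independent signs, and that an input $x$ at node $i$ receives label $y\in\{\pm1\}$ with probability proportional to $\exp(y\,u_i^Tx)$. We keep the risk (2).

**Theorem 3.** *In this logistic model, assume that there is no shift and that all inputs have norm at most $\rho$. Then, for every tree,*

$$\Phi/35\ \le\ R_{\rm joint}\ \le\ R_{\rm sep}\ \le\ 8\cosh^4(\rho)\,\Phi.$$

The separate estimator first selects features. At node $i$ it keeps the eigenvectors of $X_iQ_i^\star X_i^T$ with eigenvalue above $1$, and then solves a convex problem in their span. For scores in $[-\rho,\rho]$, squared error and excess logistic loss agree up to factors depending only on $\rho$.

### 3.2. Rademacher Complexity

The same phenomenon appears without a model for the labels. For a class $\mathcal F$ of tuples $(w_i)$, define

$$\mathfrak R(\mathcal F)=\mathbb E\sup_{w\in\mathcal F}\sum_i\sigma_i^TX_iu_i,$$

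where the $\sigma_i$ are vectors of independent uniform signs. Suppose $X_i$ contains the examples whose label lies below the parent of $i$. Then $\mathfrak R$ controls the Rademacher average of the hierarchical hinge loss of Zhou et al. (2011), by vector contraction (Maurer, 2016).

**Theorem 4.** *For every tree and every design, there are matrices $\Lambda_i\succ0$ such that $\mathcal E=\{w:\sum_iu_i^T\Lambda_iu_i\le1\}$ satisfies*

$$\mathcal W\subseteq\mathcal E,\qquad \mathfrak R(\mathcal E)\le11\,\mathfrak R(\mathcal W).$$

Thus a quadratic regularizer with no cross terms between nodes controls this complexity as well as exact orthogonality does, up to a universal constant.

### 3.3. Selecting Random Vectors Along a Tree

To prove a lower bound, we would like to draw the $u_i$ independently, since the labels of other nodes would then be useless. Independent draws can violate the constraints of $\mathcal U$, and a union bound over paths and directions costs a logarithm. We instead discard a small fraction of the draws.

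**Lemma 5.** *Let $0<\epsilon<1/2$. Let $v_i\in\mathbb R^r$, $i\in\mathcal Y$, be independent random vectors with $\sum_{j\in\mathcal A^+(i)}\mathbb E\,v_jv_j^T\preceq\epsilon I$ for all $i$. There are $\delta_i\in\{0,1\}$, each a function of $(v_j)_{j\in\mathcal A^+(i)}$, such that $(\delta_iv_i)_i\in\mathcal U$ always, and*

$$\mathbb P(\delta_i=0\mid v_i)\le\frac{2\|v_i\|^2}{1-2\epsilon}.$$

The bound does not depend on the dimension, the height or the number of paths.

## 4. When Joint Training Helps

We return to the Gaussian model (1).

### 4.1. Shifted Designs

Descendants carry information about their ancestors. This can matter when the loss weights the nodes differently from the training data.

**Theorem 6.** *For every tree of height $h$ and all matrices $X_i,Z_i$,*

$$\frac{\Phi}{1200\sqrt h}\ \le\ R_{\rm joint}\ \le\ R_{\rm sep}\ \le\ \Phi.$$

*For every $h$, there is a tree of height $h$ and a design with $R_{\rm sep}/R_{\rm joint}\ge\sqrt h/9$.*

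In the example, every node has the same isotropic training design and every level has the same total weight in the loss. The branching factor is very large.

### 4.2. Orthogonal Groups and the Lovász Number

Let $G$ be a simple graph on $\{1,\dots,q\}$, and divide the $m$ nodes into $q$ groups. Replace $\mathcal W$ by the class $\mathcal W_G$ in which $\|w_i\|\le1$, and $w_i^Tw_j=0$ whenever the groups of $i$ and $j$ are adjacent. Let $\vartheta(\overline G)$ be the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$ (Lovász, 1979).

**Theorem 7.** *For every graph $G$, the transfer gain of $\mathcal W_G$ satisfies*

$$\sup\frac{R_{\rm sep}}{R_{\rm joint}}=\vartheta(\overline G).$$

*The supremum is over all group sizes and all designs with $n\ge r+m$. Its value is unchanged if only designs without shift are allowed.*

**Corollary 8.** *Suppose that any two nodes of different depths are required to be orthogonal. Over trees of height $h$ and designs without shift, the supremum of the transfer gain is $h$.*

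The idea that different levels use different features can be imposed along each path or across whole levels. Theorem 2 and Corollary 8 show that these two readings have very different statistical value. Under the second, the nodes of a level share an unknown subspace, and orthogonality forces most of these subspaces to occupy a small part of the span of the data.

The construction that approaches $h$ is large. However, a gain of order $\sqrt h$ from orthogonal levels already occurs with fewer than $2h^2$ nodes and identical designs (Appendix G).

## 5. Related Work

The introduction described the main approaches. Here we compare the closest results and identify the ideas that we borrow.

- **Orthogonality penalties.** Jalali et al. (2017) develop the convex analysis and optimization of a large class of penalties containing that of Zhou et al. (2011). Romera-Paredes et al. (2012) propose orthogonality between two groups of tasks, the single-edge case of Section 4.2. Littwin and Wolf (2016) show that orthogonality can be met cheaply in directions where the data vary little. Lemma 1 is an exact form of this observation for trees, and is an instance of chordal matrix completion (Grone et al., 1984).

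- **Benefits of joint learning.** Maurer et al. (2016) establish gains from a shared low-dimensional representation. Dittrich et al. (2026) construct orthogonal functions with a common latent feature whose joint description is shorter than their separate descriptions. Both assume a shared structure. We assume only orthogonality and bounded norms.

- **Linear minimax estimation.** Maximizing a Gaussian Bayes risk over covariances, as in (4), is classical (Pinsker, 1980). Donoho et al. (1990) prove constant-factor optimality of linear estimators over orthosymmetric, quadratically convex sets, which do not include $\mathcal U$ in general. Juditsky and Nemirovski (2018) treat spectratopes, which do include $\mathcal U$, with a logarithmic loss. Averaging their estimator over sign changes of the nodes makes it separate. For a single path, Theorem 4 is closely related to the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991).

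- **Proof techniques.** Lemma 5 is a contention resolution scheme, in the sense of Chekuri et al. (2014), for a spectral constraint. Its proof uses the moving barrier of Batson et al. (2012). The idea of an inverse barrier that does not increase in expectation comes from the randomized online version of Cohen et al. (2016). Theorem 6 uses the principle that conditioning on many observations makes variables nearly independent (Montanari, 2008; Raghavendra & Tan, 2012). The tensor products in the proof of Theorem 7 follow Lovász (1979).

## 6. Conclusions

In high-dimensional linear models with fixed designs, the value of orthogonality for sharing labels depends on which pairs are orthogonal. Orthogonality to ancestors gives at most a constant minimax gain without shift, and a gain of order up to $\sqrt h$ with shift. Orthogonality between groups gives a gain whose supremum is the Lovász number. The program (4) supplies a rate-optimal regularizer for every tree and every design without shift.

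We have not tried to optimize the constants. Our results do not cover the 0/1 loss, random routing of examples through the tree, or feature spaces that the examples span completely. It would also be interesting to know whether Theorem 2 extends from ancestor relations to all chordal graphs of constraints.

## Appendix

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Mutual information is written $\mathsf I$ and measured in nats. We use the following standard facts.

- In a Gaussian linear model with a compact parameter set and quadratic loss, the minimax risk is the supremum of the Bayes risks (Wald, 1950).
- If $y=s+\xi$, with $\xi$ standard Gaussian and independent of $s$, then $\mathsf I(s;y)\le\frac12\mathbb E\|s\|^2$. Indeed, mutual information is at most the average divergence from any fixed law, here the law of $\xi$.

### A. Proofs of Lemmas 1 and 5

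*Proof of Lemma 1.* Orthogonal vectors of norm at most one satisfy $\sum_jw_jw_j^T\preceq I$. Restricting to the first $r$ coordinates shows that the visible parts lie in $\mathcal U$.

Conversely, let $u\in\mathcal U$, and let $U_i$ have columns $u_j$, $j\in\mathcal A^+(i)$. Then $I-U_i^TU_i\succeq0$. We choose $a_i\in\mathbb R^h$ from the top down so that $(a_j)_{j\in\mathcal A^+(i)}$ has this Gram matrix.

To choose $a_i$, take any realization of that matrix in $\mathbb R^h$. Its vectors indexed by $\mathcal A(i)$ have the same Gram matrix as the vectors already chosen, so an orthogonal map carries the former to the latter. Let $a_i$ be the image of the remaining vector. The vectors $w_i=(u_i,a_i)$ have unit norm and are orthogonal along paths. They fit in $\mathbb R^n$ because $n\ge r+h$. ∎

*Proof of Lemma 5.* Write $\Sigma_i=\mathbb E\,v_iv_i^T$, and set $D_0=(1-2\epsilon)I$. For a node $i$ with parent $j$, define

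$$B_i=D_j+2\Sigma_i,\qquad \delta_i=\mathbf 1\{v_i^TB_i^{-1}v_i\le1/2\},\qquad D_i=B_i-\delta_iv_iv_i^T.$$

By induction, $D_i\succeq B_i/2\succeq D_j/2\succ0$. Unrolling the recursion gives

$$\sum_{l\in\mathcal A^+(i)}\delta_lv_lv_l^T\preceq(1-2\epsilon)I+2\sum_{l\in\mathcal A^+(i)}\Sigma_l\preceq I,$$

so $(\delta_iv_i)_i\in\mathcal U$.

The Sherman–Morrison formula gives $D_i^{-1}\preceq B_i^{-1}+2B_i^{-1}v_iv_i^TB_i^{-1}$. The matrix $B_i$ is determined by the vectors at the ancestors of $i$, which are independent of $v_i$. Therefore

$$\mathbb E\big[D_i^{-1}\mid (v_l)_{l\in\mathcal A(i)}\big]\preceq B_i^{-1}+2B_i^{-1}\Sigma_iB_i^{-1}\preceq(B_i-2\Sigma_i)^{-1}=D_j^{-1}.$$

The second inequality is $I+T\preceq(I-T)^{-1}$, applied to $T=2B_i^{-1/2}\Sigma_iB_i^{-1/2}\prec I$.

It follows that $\mathbb E B_i^{-1}\preceq\mathbb E D_j^{-1}\preceq(1-2\epsilon)^{-1}I$. Markov's inequality, conditionally on $v_i$, completes the proof. ∎

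### B. Proof of Theorem 2

**Upper bound.** This part holds for arbitrary $Z_i$. For matrices $M=(M_i)$, define

$$f(M,Q)=\sum_i\operatorname{tr}\Big(Z_i\big[(I-M_iX_i)Q_i(I-M_iX_i)^T+M_iM_i^T\big]Z_i^T\Big).$$

The estimator $\hat u_i=M_iy_i$ has risk $f(M,(u_iu_i^T)_i)$, and $(u_iu_i^T)_i\in\mathcal Q$ whenever $u\in\mathcal U$.

Put $M_i(Q)=Q_iX_i^T(I+X_iQ_iX_i^T)^{-1}$. Completing the square shows that the matrix in square brackets equals

$$S_i(Q)+(M_i-M_i(Q))(I+X_iQ_iX_i^T)(M_i-M_i(Q))^T.$$

Let $M^\star=M(Q^\star)$. For $Q\in\mathcal Q$ and $t\in[0,1]$, put $Q^t=Q^\star+t(Q-Q^\star)$. The function $f(M^\star,\cdot)$ is affine, and $M(Q^t)-M^\star=O(t)$. Hence

$$\Phi+t\big(f(M^\star,Q)-\Phi\big)=f(M^\star,Q^t)\le\Phi+O(t^2).$$

Letting $t\downarrow0$ gives $f(M^\star,Q)\le\Phi$. So Algorithm 1 has risk at most $\Phi$.

From now on, write $S_i=S_i(Q^\star)$, $T_i=X_iQ_i^\star X_i^T$ and $H_i=T_i(I+T_i)^{-1}$. Since $0\preceq S_i\preceq Q_i^\star$, we have

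$$(S_i)_i\in\mathcal Q,\qquad X_iS_iX_i^T=H_i\preceq I,\qquad \sum_i\operatorname{tr}(Z_iS_iZ_i^T)=\Phi.\tag{5}$$

**Lower bound.** Assume $Z_i=X_i$. By diagonalizing $S_i^{1/2}X_i^TX_iS_i^{1/2}$, factor $S_i=F_iF_i^T$ so that $X_iF_i$ has orthogonal columns. By (5), their squared lengths $\theta_{ik}$ satisfy $\theta_{ik}\le1$ and $\sum_{i,k}\theta_{ik}=\Phi$.

Let $\epsilon=1/16$ and $v_i=\sqrt\epsilon F_i\sigma_i$, where all entries of the $\sigma_i$ are independent uniform signs. Apply Lemma 5, and take $u_i=\delta_iv_i$ as the prior. By Lemma 1 it comes from a prior on $\mathcal W$. Since $\mathbb E\|v_i\|^2\le\epsilon$, we have $\mathbb P(\delta_i=0)\le1/7$.

Form the stacked vectors $a=(X_iv_i)_i$ and $s=(X_iu_i)_i$. Each $\|X_iv_i\|^2=\epsilon\sum_k\theta_{ik}$ is deterministic. Thus

$$\tfrac67\epsilon\Phi\le\mathbb E\|s\|^2\le\epsilon\Phi,\qquad \mathbb E\|a-s\|^2\le\tfrac17\epsilon\Phi.$$

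Let $\mu_{ik}=\mathbb E[\sigma_{ik}\mid y]$, where $y$ contains the labels of all nodes. Pinsker's inequality and the independence of the signs give

$$\sum_{i,k}\mathbb E\mu_{ik}^2\le2\sum_{i,k}\mathsf I(\sigma_{ik};y)\le2\,\mathsf I(\sigma;y)\le\mathbb E\|s\|^2\le\epsilon\Phi.\tag{6}$$

Consequently $\mathbb E\|\mathbb E[a\mid y]\|^2=\epsilon\sum_{i,k}\theta_{ik}\mathbb E\mu_{ik}^2\le\epsilon^2\Phi$. Conditional expectation is a contraction in $L^2$, so

$$\big(\mathbb E\|\mathbb E[s\mid y]\|^2\big)^{1/2}\le\sqrt{\epsilon\Phi}\,\Big(\frac14+\frac1{\sqrt7}\Big).$$

The Bayes risk is therefore

$$\mathbb E\|s\|^2-\mathbb E\|\mathbb E[s\mid y]\|^2\ \ge\ \frac{\Phi}{16}\Big[\frac67-\Big(\frac14+\frac1{\sqrt7}\Big)^2\Big]\ \ge\ \frac{\Phi}{35}.\qquad∎$$

### C. Proof of Theorem 3

The preceding lower bound used the label distribution only through the inequality $2\,\mathsf I(\sigma;y)\le\mathbb E\|s\|^2$ in (6). A binary label with score $t$ has divergence $t\tanh t-\log\cosh t\le t^2/2$ from a uniform sign. So that inequality still holds, and the lower bound follows.

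For the upper bound, put $\kappa=\cosh^{-2}\rho$. Let $\psi$ equal $\log\cosh$ on $[-\rho,\rho]$, and extend it to a $C^2$ function with $\psi''=\kappa$ outside this interval. Then $\kappa\le\psi''\le1$ everywhere.

Let $\Pi_i$ project onto the eigenvectors of $H_i$ with eigenvalue above $1/2$. Let $\hat s_i$ minimize $\sum_k(\psi(z_k)-y_{ik}z_k)$ over $z$ in the range of $\Pi_i$. This range lies in that of $X_i$, so $\hat s_i=X_i\hat u_i$ for a separate estimator $\hat u_i$.

Write $s_i=X_iu_i$. Strong convexity gives

$$\kappa\|\hat s_i-\Pi_is_i\|\le\|\Pi_i(\psi'(\Pi_is_i)-y_i)\|,$$

where $\psi'$ acts on each coordinate. The labels are independent, with mean vector $\psi'(s_i)$ and variances at most one. Since $\psi'$ is 1-Lipschitz, the mean square of the right side is at most $\|(I-\Pi_i)s_i\|^2+\operatorname{rank}\Pi_i$. Hence

$$\mathbb E\|\hat s_i-s_i\|^2\le\frac2{\kappa^2}\Big(\|(I-\Pi_i)s_i\|^2+\operatorname{rank}\Pi_i\Big)\le\frac8{\kappa^2}\Big(\|(I-H_i)s_i\|^2+\|H_i\|_F^2\Big).$$

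Because $X_iM_i^\star=H_i$, the expressions in the last parentheses sum to $f(M^\star,(u_iu_i^T)_i)\le\Phi$. ∎

### D. Proof of Theorem 4

Let $\Psi=\max_{Q\in\mathcal Q}\sum_i\operatorname{tr}(X_iQ_iX_i^T)^{1/2}$. We may assume $\Psi>0$, since otherwise every $X_i$ is zero. We use the identity

$$\operatorname{tr}(XQX^T)^{1/2}=\inf_{\Lambda\succ0}\tfrac12\big(\operatorname{tr}\Lambda Q+\operatorname{tr}X\Lambda^{-1}X^T\big).$$

The left side is the trace norm of $(X\Lambda^{-1/2})(\Lambda^{1/2}Q^{1/2})$, which gives one inequality. If $Q$ and $X^TX$ are invertible, equality holds when $\Lambda Q\Lambda=X^TX$. The general case follows by adding a small multiple of $I$ to both.

The expression is convex in $\Lambda$ and affine in $Q$, and $\mathcal Q$ is compact and convex. So the maximum and the infimum can be exchanged. For every $\eta>0$ we obtain $\Lambda_i\succ0$ such that

$$\alpha=\max_{Q\in\mathcal Q}\sum_i\operatorname{tr}\Lambda_iQ_i\qquad\text{and}\qquad\beta=\sum_i\operatorname{tr}X_i\Lambda_i^{-1}X_i^T$$

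satisfy $(\alpha+\beta)/2\le\Psi+\eta$. The set $\mathcal E$ defined by the matrices $\Lambda_i/\alpha$ contains $\mathcal W$. By the Cauchy–Schwarz inequality, $\mathfrak R(\mathcal E)\le\sqrt{\alpha\beta}\le\Psi+\eta$.

Now let $Q$ attain $\Psi$, and put $N_i=(X_iQ_iX_i^T)^{1/2}$. The polar decomposition gives $O_i$ with $\|O_i\|\le1$ and $X_iQ_i^{1/2}O_i=N_i$. Apply Lemma 5 to $v_i=\sqrt\epsilon\,Q_i^{1/2}O_i\sigma_i$ with $\epsilon=1/26$. Then $\mathbb P(\delta_i=0)\le1/12$.

Since $\mathbb E(\sigma_i^TN_i\sigma_i)^2\le3(\operatorname{tr}N_i)^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\delta_i\sigma_i^TX_iv_i]\ge\sqrt\epsilon\,\big(1-\sqrt{3/12}\big)\operatorname{tr}N_i.$$

By Lemma 1, $\mathfrak R(\mathcal W)\ge\Psi/(2\sqrt{26})$. As $2\sqrt{26}<11$, a small enough $\eta$ proves the theorem. ∎

### E. Proof of Theorem 6

The bound $R_{\rm sep}\le\Phi$ was proved in Appendix B.

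**The lower bound on $R_{\rm joint}$.** We assign a random subspace to each node, reveal the subspaces, and draw the $u_i$ independently inside them.

Take spectral decompositions $S_i=\sum_{k=1}^rs_{ik}e_{ik}e_{ik}^T$. Put

$$\gamma=h^{-1/2},\qquad p_{ik}=\min\{1,\gamma+s_{ik}/\gamma\}.$$

Then $p_{ik}\ge\max\{\gamma,s_{ik}\}$. Let $\beta_{ik}$ be independent Bernoulli variables with means $p_{ik}$, and set $v_{ik}=\sqrt{\gamma/12}\,\beta_{ik}e_{ik}$. By (5),

$$\sum_{j\in\mathcal A^+(i)}\sum_k\mathbb E\,v_{jk}v_{jk}^T\preceq\frac\gamma{12}\Big(h\gamma+\frac1\gamma\Big)I=\frac16I.$$

Replace each node by a path of $r$ nodes, and apply Lemma 5 with $\epsilon=1/6$. This gives indicators $\delta_{ik}$ with $\mathbb P(\delta_{ik}=0\mid\beta_{ik}=1)\le\gamma/4\le1/4$.

Define $E_i=\{k:\beta_{ik}\delta_{ik}=1\}$ if $\sum_l\beta_{il}s_{il}/p_{il}\le5$, and $E_i=\emptyset$ otherwise. Given $\beta_{ik}=1$, the $k$th term of this sum is at most one, and the other terms have total mean at most one. The sum therefore exceeds $5$ with conditional probability at most $1/4$. Hence $\mathbb P(k\in E_i)\ge p_{ik}/2$.

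Let $F_i$ have columns $\sqrt{\gamma s_{ik}/(60p_{ik})}\,e_{ik}$ for $k\in E_i$. Then

$$F_iF_i^T\preceq S_i/60,\qquad \mathbb E\,F_iF_i^T\succeq\gamma S_i/120.\tag{7}$$

Set $u_i=F_i\zeta_i$, where the coordinates of the $\zeta_i$ are drawn independently with density $\cos^2(\pi z/2)$ on $[-1,1]$. The vector $u_i$ has squared norm at most $\gamma/12$ and lies in the span of $\{e_{ik}:k\in E_i\}$. Thus $u_iu_i^T\preceq\sum_k\delta_{ik}v_{ik}v_{ik}^T$, and so $u\in\mathcal U$.

Condition on all the sets $E_i$. The nodes are then independent, and each coordinate of $\zeta_i$ has prior Fisher information $\pi^2$. The matrix inequality of Van Trees (1968) states that every estimator satisfies

$$\mathbb E(\hat\zeta_i-\zeta_i)(\hat\zeta_i-\zeta_i)^T\succeq\big(\pi^2I+F_i^TX_i^TX_iF_i\big)^{-1}.$$

By (5) and (7), the right side is at least $(\pi^2+1/60)^{-1}I\succeq I/10$. Apply this to the posterior mean, and average over the sets $E_i$. The Bayes risk is at least

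$$\frac1{10}\sum_i\operatorname{tr}\big(Z_i\,\mathbb E[F_iF_i^T]\,Z_i^T\big)\ge\frac{\gamma\Phi}{1200}.$$

**The example.** Take the complete $b$-ary tree of height $h$, where $b$ will be chosen large. Let $r\ge h$ be a power of two. Set $X_i=\sqrt r\,I$, and $Z_i=b^{-\ell/2}I$ at depth $\ell$. The loss is then the average, over paths from the root to a leaf, of the sum of $\|\hat u_i-u_i\|^2$ along the path.

Multiply the rows of an $r\times r$ Hadamard matrix by independent uniform signs. Assign its $\ell$th column, divided by $\sqrt r$, to every node of depth $\ell$. This is a prior on $\mathcal W$ under which each $\sqrt r\,u_i$ is uniform on $\{\pm1\}^r$. By (3), $R_{\rm sep}\ge h/e$. Since $3e<9$, it remains to prove $R_{\rm joint}\le3\sqrt h$ for large $b$.

Consider a law $\mu$ on the compact set of $r\times h$ matrices $U=(u_1,\dots,u_h)$ with $\|U\|\le1$. Let $z_\ell=\sqrt r\,u_\ell+\xi_\ell$, and define

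$$\operatorname{err}(\mu)=\sum_\ell\mathbb E\|u_\ell-\mathbb E[u_\ell\mid z_\ell]\|^2,\qquad \operatorname{dep}(\mu)=\sum_\ell\mathsf I(z_\ell;z_1,\dots,z_{\ell-1}).$$

The second quantity is the divergence of the law of $(z_\ell)$ from the product of its marginals.

*Step 1: if the columns are independent, then $\operatorname{err}(\mu)\le2\sqrt h$.* The support of $\mu$ is a product $\Gamma_1\times\dots\times\Gamma_h$. Least squares over $\Gamma_\ell$ satisfies

$$\|\hat u_\ell-u_\ell\|^2\le2r^{-1/2}\xi_\ell^T(\hat u_\ell-u_\ell).$$

Take expectations, and let $g$ be a standard Gaussian vector. Then

$$\operatorname{err}(\mu)\le\frac2{\sqrt r}\,\mathbb E\sum_\ell\max_{v\in\Gamma_\ell}g^Tv=\frac2{\sqrt r}\,\mathbb E\max_{U\in\operatorname{supp}\mu}g^TU\mathbf 1\le\frac{2\sqrt h}{\sqrt r}\,\mathbb E\|g\|\le2\sqrt h.$$

*Step 2: there is $\tau=\tau(h,r)>0$ such that every $\mu$ satisfies*

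$$\operatorname{err}(\mu)\le\tfrac52\sqrt h+h\operatorname{dep}(\mu)/\tau.\tag{8}$$

We always have $\operatorname{err}\le h$. So if (8) fails for every $\tau$, there are laws $\mu_k$ with $\operatorname{dep}(\mu_k)\to0$ and $\operatorname{err}(\mu_k)>\frac52\sqrt h$. Pass to a subsequence with a weak limit $\mu$.

By Pinsker's inequality, the characteristic function of $(z_\ell)$ under $\mu$ factors over $\ell$. Dividing by the characteristic function of the noise shows that the columns are independent under $\mu$.

The functional $\operatorname{err}$ is upper semicontinuous. Indeed, it is an infimum, over estimators with values in the unit ball, of integrals of continuous risk functions. So $\operatorname{err}(\mu)\ge\frac52\sqrt h$, contradicting Step 1.

*Step 3: conditioning makes a typical path nearly independent.* Fix any prior on $\mathcal U$, and order the children of each node from left to right. Let $L(i)$ be the union of the sets $\mathcal D^+(j)$ over all $j$ that are left siblings of a node of $\mathcal A^+(i)$.

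For a path $i_1,\dots,i_h$, let $\mu$ be the conditional law of $(u_{i_1},\dots,u_{i_h})$ given $y_{L(i_h)}$. The path is disjoint from $L(i_h)$. Hence the sum of the Bayes errors on the path, given all labels, is at most $\mathbb E\operatorname{err}(\mu)$. Moreover,

$$\mathbb E\operatorname{dep}(\mu)=\sum_\ell\mathsf I\big(y_{i_\ell};y_{\mathcal A(i_\ell)}\mid y_{L(i_h)}\big)\le\sum_\ell J(i_\ell),\qquad J(i):=\mathsf I\big(y_{\mathcal D^+(i)};y_{\mathcal A(i)}\mid y_{L(i)}\big).$$

The inequality follows from the chain rule, because $L(i_\ell)\subseteq L(i_h)\subseteq L(i_\ell)\cup\mathcal D(i_\ell)$.

We have $J=0$ at depth one. For any non-leaf $j\in\mathcal Y$, the chain rule and data processing give

$$\sum_{i\in\mathcal C(j)}J(i)=\mathsf I\big(y_{\mathcal D(j)};y_{\mathcal A^+(j)}\mid y_{L(j)}\big)\le\mathsf I\big(u;y_{\mathcal A^+(j)}\big)\le\frac{hr}2.$$

The average of $\mathbb E\operatorname{dep}(\mu)$ over paths is therefore at most $h^2r/(2b)$. By (8), the Bayes risk is at most $\frac52\sqrt h+h^3r/(2b\tau)$. For large $b$ this is at most $3\sqrt h$, uniformly over priors. ∎

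### F. Proof of Theorem 7

Write $\vartheta=\vartheta(\overline G)$. We use two facts from Lovász (1979), namely the definition of $\vartheta$ and his Theorem 5.

**(L1)** There are unit vectors $f_0,f_1,\dots,f_q$ such that $f_a\perp f_b$ for adjacent vertices $a,b$, and $(f_0^Tf_a)^2\ge1/\vartheta$ for every vertex $a$.

**(L2)** There are unit vectors $g_0,g_1,\dots,g_q$ such that $g_a\perp g_b$ for distinct nonadjacent vertices $a,b$, and the numbers $c_a=(g_0^Tg_a)^2$ satisfy $\sum_{a=1}^qc_a=\vartheta$.

**The gain is at most $\vartheta$.** Let $u_1,\dots,u_m$ be any vectors of norm at most $\alpha=\vartheta^{-1/2}$. For $i$ in group $a$, put

$$w_i=u_i\otimes f_a/(f_0^Tf_a),$$

and identify the visible space with $\mathbb R^r\otimes f_0$. These vectors satisfy the constraints of $\mathcal W_G$ and have visible parts $u_i$. Their other components span at most $m$ dimensions, so they can be placed in $\mathbb R^n$.

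Let $R_i(\alpha)$ be the minimax risk of node $i$ alone over the ball of radius $\alpha$. Product priors give $R_{\rm joint}\ge\sum_iR_i(\alpha)$.

From an observation $y_i$ with parameter $u_i$, one can simulate an observation $\alpha y_i+\sqrt{1-\alpha^2}\,\xi'$ with parameter $\alpha u_i$. Thus $R_i(\alpha)\ge\alpha^2R_i(1)$. Since $R_{\rm sep}\le\sum_iR_i(1)$, we obtain $R_{\rm sep}\le\vartheta R_{\rm joint}$ for all $X_i$ and $Z_i$.

**Construction.** Fix integers $1\le d<k$ and a number $\lambda>0$. Index the visible coordinates by

$$\Omega=(\{\pm1\}\times\{1,\dots,q\})^k,$$

so that $r=(2q)^k$. Assume $k$ is large enough that $2q^2k^2\le r$.

For $\omega=(z_l,o_l)_{l\le k}\in\Omega$ and a vertex $a$, define $\phi_a(\omega)\in\mathbb R^k$ by

$$\phi_a(\omega)_l=\sqrt q\,z_l\,\mathbf 1\{o_l=a\}.$$

For uniform $\omega$, these coordinates are independent and symmetric, with variance $1$ and fourth moment $q$.

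For each $\eta\in\{\pm1\}^\Omega$, let $V_{a,\eta}$ be the $k\times r$ matrix with columns $\eta_\omega\phi_a(\omega)/\sqrt r$. Its rows are orthonormal. For every $\eta$, put $t_a=\lfloor tc_a\rfloor+1$ nodes in group $a$ with $X_i=Z_i=\lambda V_{a,\eta}$. We say that these nodes have *type* $(a,\eta)$. We will let $t\to\infty$.

**Separate training.** Draw $l$ uniformly from $\{1,\dots,k\}$. At each node of type $(a,\eta)$, let $w_i$ be row $l$ of $V_{a,\eta}$. These are unit vectors, and those in different groups have disjoint supports. So this is a prior on $\mathcal W_G$.

Each node observes $\lambda e_l+\xi_i$, where $e_l$ is a standard basis vector. If $\nu$ is the posterior probability vector of $l$ given $y_i$, the Bayes risk at the node is

$$\lambda^2(1-\mathbb E\|\nu\|^2)\ge\lambda^2\big(1-\mathbb E\max_l\nu_l\big).$$

Fano's inequality bounds $\mathbb E\max_l\nu_l$ by $(\lambda^2/2+\log2)/\log k$. There are at least $t2^r\vartheta$ nodes, so

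$$\frac{R_{\rm sep}}{t2^r}\ge\vartheta\lambda^2\Big(1-\frac{\lambda^2/2+\log2}{\log k}\Big).\tag{9}$$

**The structure of a feasible parameter.** Fix any $w\in\mathcal W_G$, and let $P_a$ project onto the span of the vectors of group $a$. By (L2), the projections $P_a\otimes g_ag_a^T$ are mutually orthogonal. Evaluating their sum on vectors $x\otimes g_0$ gives $\sum_ac_aP_a\preceq I$.

Let $F_a$ be the visible $r\times r$ block of $P_a$, and put $s_a=\operatorname{tr}F_a/r$. Then

$$0\preceq F_a\preceq I,\qquad u_iu_i^T\preceq F_a\ \text{ for }i\text{ in group }a,\qquad\sum_ac_as_a\le1.\tag{10}$$

Set $\Delta_{a,\eta}=V_{a,\eta}F_aV_{a,\eta}^T-s_aI$. We claim that, for uniform $\eta$,

$$\mathbb E_\eta\|\Delta_{a,\eta}\|_F^2\le q+2.\tag{11}$$

Dropping the index $a$, we can write

$$\Delta_\eta=\mathbb E_\omega\big[F_{\omega\omega}(\phi(\omega)\phi(\omega)^T-I)\big]+\frac1r\sum_{\omega\ne\omega'}\eta_\omega\eta_{\omega'}F_{\omega\omega'}\phi(\omega)\phi(\omega')^T.$$

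For a symmetric matrix $M$ with $\|M\|_F=1$,

$$\operatorname{Var}(\phi^TM\phi)=(q-1)\sum_lM_{ll}^2+2\sum_{l\ne l'}M_{ll'}^2\le q+1.$$

Since $|F_{\omega\omega}|\le1$, the Cauchy–Schwarz inequality shows that the first term of $\Delta_\eta$ has squared Frobenius norm at most $q+1$. The second term has mean zero. Because $\|\phi\|^2\le qk$ and $\|F\|_F^2\le r$, its mean squared norm is at most $r^{-2}(r/2)(2qk)^2\le1$. This proves (11).

Let $\Pi$ project onto the top $d$ eigenvectors of $\Delta_{a,\eta}$. For a node of type $(a,\eta)$, (10) shows that $\theta_i=X_iu_i$ satisfies $\theta_i\theta_i^T\preceq\lambda^2(s_aI+\Delta_{a,\eta})$. Consequently

$$\|(I-\Pi)\theta_i\|^2\le\lambda^2\big(s_a+\|\Delta_{a,\eta}\|_F/\sqrt d\big).\tag{12}$$

**Joint training.** Collect the observations of one type as the columns of a $k\times t_a$ matrix $Y=\Theta+\Xi$. Let $\hat\Pi$ project onto the top $d$ eigenvectors of $YY^T$, and estimate $\Theta$ by $\hat\Pi Y$. That is, $\hat u_i=V_{a,\eta}^T\hat\Pi y_i/\lambda$.

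Put $N=YY^T-\Theta\Theta^T-t_aI$. The inequality $\operatorname{tr}\hat\Pi YY^T\ge\operatorname{tr}\Pi YY^T$ gives

$$\begin{aligned}\|\hat\Pi Y-\Theta\|_F^2&=\|(I-\hat\Pi)\Theta\|_F^2+\|\hat\Pi\Xi\|_F^2\\&\le\|(I-\Pi)\Theta\|_F^2+2d\|N\|+dt_a+d\|\Xi\Xi^T-t_aI\|.\end{aligned}$$

Each entry of $N$ and of $\Xi\Xi^T-t_aI$ is a sum of $t_a$ independent centered variables, with variances bounded in terms of $\lambda$. For fixed $k$ and $\lambda$, both operator norms therefore have mean $O(\sqrt{t_a})$, uniformly in $w$.

Summing over types and using (10)–(12), we get

$$\limsup_{t\to\infty}\frac{R_{\rm joint}}{t2^r}\le\lambda^2\Big(1+\vartheta\sqrt{\frac{q+2}d}\Big)+\vartheta d.$$

Together with (9), this shows that the supremum of the gain is at least

$$\vartheta\cdot\frac{1-(\lambda^2/2+\log2)/\log k}{1+\vartheta\sqrt{(q+2)/d}+\vartheta d/\lambda^2}.$$

Let $k\to\infty$, then $\lambda\to\infty$, and finally $d\to\infty$. The limit is $\vartheta$. ∎

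### G. Orthogonal Levels

*Proof of Corollary 8.* Apply Theorem 7 to the complete graph on $h$ vertices, for which $\vartheta=h$. In (L2) we can take all $g_a=g_0$, so the groups in the construction have equal sizes. They form the levels of a tree made of disjoint paths attached to the root. ∎

For the smaller example of Section 4.2, let $r\in[h,2h)$ be a power of two. Take $r$ nodes on each level, with $X_i=Z_i=\sqrt r\,I$. The Hadamard prior of Appendix E gives $R_{\rm sep}\ge hr^2/e$.

On level $a$, write the observations as an $r\times r$ matrix $Y=\Theta+\Xi$. Let $\hat\Theta$ and $\Theta_d$ be best approximations of $Y$ and $\Theta$ of rank at most $d$. The bound $u_iu_i^T\preceq F_a$ in (10) gives

$$\|\Theta_d-\Theta\|_F^2\le r^2\operatorname{tr}F_a/d,\qquad\text{where }\sum_a\operatorname{tr}F_a\le r.$$

Expanding $\|Y-\hat\Theta\|_F^2\le\|Y-\Theta_d\|_F^2$, and using that $\hat\Theta-\Theta_d$ has rank at most $2d$, gives

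$$\|\hat\Theta-\Theta\|_F\le\|\Theta_d-\Theta\|_F+2\sqrt{2d}\,\|\Xi\|.$$

Since $\mathbb E\|\Xi\|^2=O(r)$, we obtain $R_{\rm joint}=O(r^3/d+hdr)$. With $d=\lceil\sqrt h\rceil$ this is $O(h^{5/2})$, while $R_{\rm sep}\ge h^3/e$. The gain is therefore at least a constant multiple of $\sqrt h$.
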